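# The Nonconvex Dual of the Minimum Cost Network Flow Problem Has No Compact Linear Formulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study difference constraints $x_i-x_j\le c_{ij}$ on bounded variables, some of which must equal one of their two bounds. This is a basic nonconvex case of the nonlinear dual of minimum cost flow. The cut construction of Ahuja, Hochbaum and Orlin gives such a system a linear formulation whose size is linear in the range $U$ of the variables. We prove that a polynomial dependence on $U$ is unavoidable. For every $d$ there are systems with $n$ variables, $m$ constraints and $U\ge(n+m)^d$ on which every linear relaxation with at most $U^{1/9}$ inequalities, auxiliary variables allowed, misses the optimum of some integer objective by more than one. Linear objectives can nevertheless be minimized over these systems in polynomial time. It follows that mixed-integer sets defined by a totally unimodular matrix with two nonzeros per row do not in general have extended formulations of polynomial size. This answers a question of Conforti, Di Summa, Eisenbrand and Wolsey. The bound is superpolynomial in the input length; no exponential bound is claimed.

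**Key Words.** Dual network flow, Mixed-integer programming, Extended formulation, Total unimodularity, Minimum cut.

## 1. Introduction.

Let $I\subseteq\{1,\dots,n\}$, let $\mathcal E$ be a set of $m$ ordered pairs, and let all data be integers. The sets studied here are

$$
X=\left\{x\in\mathbb R^n:\ 
\begin{array}{ll}
x_i-x_j\le c_{ij} & \text{for } (i,j)\in\mathcal E,\\
\ell_j\le x_j\le u_j & \text{for } j=1,\dots,n,\\
x_j\in\{\ell_j,u_j\} & \text{for } j\in I
\end{array}\right\}.\tag{1.1}
$$

Write $U=\max_j(u_j-\ell_j)$. By total unimodularity, the convex hull of $X$ does not change if all variables are required to be integers.

When $I$ is empty, minimizing a linear function over $X$ is the dual of a minimum cost flow problem. The last condition in (1.1) can be expressed by a concave cost on $x_j$, so the general case belongs to the nonlinear dual problem of Ahuja, Hochbaum and Orlin [AHO].

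Their algorithm replaces each variable by a chain of up to $U$ binary variables and computes one minimum cut. For convex costs they remove the factor $U$ by proximity and scaling. For nonconvex costs it remains. We ask whether a better graph, or any better linear program, could remove it in the case (1.1).

### 1.1. *Prior Research.*

The chain construction goes back to Hochbaum and Naor [HN], and the proximity-scaling method to Hochbaum and Shanthikumar [HS]. Applied to (1.1), the construction in [AHO] describes $\operatorname{conv}X$ as the projection of a polytope with $O((n+m)U)$ inequalities.

Conforti, Di Summa, Eisenbrand and Wolsey [CDEW] studied *mixed-integer dual network sets*. These are given by $Ax\ge b$, where $A$ is totally unimodular with at most two nonzeros per row, $b$ is rational, and some variables are integers. They include mixing sets, several lot-sizing models, and mixed-integer vertex covers on bipartite graphs [CGZ]. The extended formulation of [CDEW] has polynomial size when the vertices of the convex hull have polynomially many distinct fractional parts. The same paper shows that this number can be exponential, and leaves open whether a formulation of polynomial size always exists.

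Lower bounds for extended formulations start from Yannakakis's factorization theorem [Y]. They are known for hard problems such as the traveling salesman problem [FMPTW]. They are also known for some polynomially solvable problems, notably matching [R] and bimodular integer programs [CWZ].

Our proof uses several established tools.

- The passage from a small linear program to a nonnegative combination of local tests follows Chan, Lee, Raghavendra and Steurer [CLRS] and Göös, Lovett, Meka, Watson and Zuckerman [GLMWZ].
- The greedy partition in Section 5 is a weak form of the density-restoring partition of [GPW].
- The use of spread families with Janson's inequality is familiar from work on sunflowers [ALWZ], [LMMPZ].

These tools cannot suffice by themselves, because a small formulation exists whenever $U$ is small. The new ingredients are the inequality of Section 2 and the argument of Section 4, which makes use of a large range.

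### 1.2. *The Main Contributions.*

A *linear relaxation of $X$ of size $R$* is a polyhedron in variables $(x,x')$, given by $R$ inequalities and any number of equations, whose projection on $x$ contains $X$. It may depend on $X$ in any way and have arbitrary real coefficients, but it does not depend on the objective. It is an *extended formulation* if the projection equals $\operatorname{conv}X$.

THEOREM 1.1. *For every integer $d\ge22$ there are infinitely many sets $X$ of the form* (1.1), *with data bounded by $U$ in absolute value and with*
$$(n+m)^d\le U\le n^{2d},$$
*that have the following properties.*

(a) *Every choice of bounds for the variables in $I$ extends to a point of $X$.*

(b) *For every linear relaxation of $X$ of size at most $U^{1/9}$ there is an integer vector $w$, with $\|w\|_\infty\le U$, such that the infimum of $w\cdot x$ over the relaxation is less than $\min_{x\in X}w\cdot x-1$.*

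Section 6 draws three conclusions.

1. No bound $(n+m)^kU^{\varepsilon}$ with fixed $k$ and $\varepsilon<1/9$ holds for the size of extended formulations of (1.1).
2. Mixed-integer dual network sets do not in general have extended formulations of polynomial size. This holds already for mixed-integer vertex covers on bipartite graphs.
3. Linear optimization over the sets in Theorem 1.1 takes polynomial time.

The idea of the proof is as follows. We build a network of crossing paths, called rows and columns, and an inequality that charges for a rise of the potential at a crossing. Such a rise is accompanied by a fall later on the row, or by a fall earlier on the column.

We then hide the network inside a larger instance and give its edges large unknown delays. A small linear program can inspect only a few vertices at a time, and it cannot tell exactly at what height they lie. We show that it can therefore charge for a rise only by pointing to an accompanying fall. When one rise is accompanied by falls on both its row and its column, the program charges twice, which is too much.

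Section 2 constructs the network and Section 3 the set $X$. Section 4 shows that heights can be hidden. Section 5 proves Theorem 1.1.

### 1.3. *Notation.*

We write $z^+=\max\{z,0\}$ and $[q]=\{1,\dots,q\}$. Fix $d\ge22$, let $q$ be a sufficiently large power of two, and put

$$D=33\,d^2\,4^d,\qquad r=8(4d+1),\qquad N=q^{4d+1},\qquad T=4rN.$$

Asymptotic notation refers to $q\to\infty$, with constants that may depend on $d$.

We use two standard inequalities.

*McDiarmid's inequality* [M]. Let $\Psi$ be a function of independent random variables that changes by at most $\gamma_i$ when the $i$th variable is changed. Then
$$\Pr[\,|\Psi-\mathbb E\Psi|\ge\epsilon\,]\le2\exp\Bigl(-2\epsilon^2\Big/\sum_i\gamma_i^2\Bigr).$$

*Janson's inequality* [JLR, Theorem 2.14]. Form a random subset of a finite set by including each element independently with probability $p$. For sets $S_1,S_2,\dots$ put
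$$\mu=\sum_ip^{|S_i|},\qquad \bar\Delta=\sum_{(i,j):\,S_i\cap S_j\ne\emptyset}p^{|S_i\cup S_j|},$$
where the ordered pairs include $i=j$. The probability that the random subset contains no $S_i$ is at most $\exp(-\mu^2/2\bar\Delta)$.

## 2. A Network of Rows and Columns.

### 2.1. *The Network and Its Inequality.*

Take a finite covering graph of $K_{D,D}$ with girth greater than $4D+1$, and call it the *incidence graph*.

Such a cover exists. Given a graph $G$, take the vertex set $V(G)\times\mathbb Z_2^{E(G)}$, and let each lift of an edge $e$ flip coordinate $e$. A cycle in this cover projects to a closed nonbacktracking walk that uses each edge an even number of times. Hence the girth at least doubles, and the construction can be repeated.

The vertices on the two sides of the incidence graph are *rows* and *columns*, and both are *lines*. Its edges are *cells*. Each line inherits a *rank* in $[D]$ from $K_{D,D}$, and meets exactly one line of each rank on the other side.

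We turn this structure into a digraph $H=(V,E)$. A *link* is a directed path with $r$ edges.

- Each cell is a link, running from its *entry* to its *exit*.
- Each row starts at its own *terminal*, traverses its $D$ cells in increasing order of column rank, and ends at its own *anchor*. Consecutive parts are joined by new links, called *row links*.
- Each column starts at its own anchor, traverses its $D$ cells in increasing order of row rank, and ends at its own terminal. Consecutive parts are joined by new *column links*.

The vertices of a cell lie on two lines, and every other vertex lies on one. The digraph $H$ depends only on $d$.

A *labeling* is a vector $\xi\in\mathbb R^V$ that equals $\pm T$ at each terminal, $-1$ at each row anchor, and $+1$ at each column anchor. Let $\tau_A$ denote the terminal of the line $A$. Define

$$
\begin{aligned}
L(\xi)={}&\sum_{(u,v)\in E}(\xi_u-\xi_v)^+ +\sum_{\text{cells}}(\xi_{\rm entry}-\xi_{\rm exit})\\
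&-\frac{T+1}{2T}\sum_{\text{rows }A}(T+\xi_{\tau_A})-\frac{T+1}{2T}\sum_{\text{columns }B}(T-\xi_{\tau_B}).
\end{aligned}\tag{2.1}
$$

An edge $(u,v)$ *rises* through the interval $[\xi_u,\xi_v]$ if $\xi_u<\xi_v$, and otherwise *falls* through $[\xi_v,\xi_u]$. The *cost* of a link is the total length, over its edges, of the following parts of these intervals.

| Link | Falls that count | Rises that count |
|---|---|---|
| row link | below $-1$ | above $-1$ |
| column link | above $+1$ | below $+1$ |
| cell | outside $[-1,1]$ | inside $[-1,1]$ |

LEMMA 2.1. *For every labeling, $L(\xi)$ is the sum of the costs of all links. In particular, $L(\xi)\ge0$.*

PROOF. On a cell, $\xi_{\rm entry}-\xi_{\rm exit}$ is the total fall minus the total rise. Since terminals equal $\pm T$, (2.1) becomes
$$
\sum_{A}\bigl[\mathrm{fall}(A)-(\xi_{\tau_A}+1)^+\bigr]+\sum_{B}\bigl[\mathrm{fall}(B)-(1-\xi_{\tau_B})^+\bigr]-\sum_{\text{cells}}\mathrm{rise}.
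$$
A row ends at $-1$. Its fall above $-1$ therefore equals its rise above $-1$ plus $(\xi_{\tau_A}+1)^+$. So its bracket is its fall below $-1$ plus its rise above $-1$. In the same way, the bracket of a column is its fall above $+1$ plus its rise below $+1$.

On a cell, the rise above $-1$ plus the rise below $+1$, minus the whole rise, is the rise inside $[-1,1]$. □

The *mirror image* is obtained by reversing all edges and ranks, exchanging rows with columns, and negating all labels. It is a network of the same kind, with the same value of $L$. Every definition and statement for rows thus has a counterpart for columns.

### 2.2. *States.*

We specify certain labelings at terminals, entries and exits, and extend them linearly along each link.

In the *neutral state*, all entries and exits have label $0$, row terminals have label $T$, and column terminals have label $-T$. Every link has cost zero. This state is its own mirror image.

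Say that a row directly precedes another if some column visits it before the other. Let $\mathrm{Early}(A)$ and $\mathrm{Late}(A)$ be the sets of rows that precede and follow $A$ in the transitive closure of this relation. Ranks increase along the relation. So these sets are disjoint, exclude $A$, and lie within distance $2D-2$ of $A$ in the incidence graph. Put $\mathrm{Low}(A)=\mathrm{Late}(A)\cup\{A\}$.

For a row $A$ and $y\in\{-1,1\}^D$, with $y_0=-1$, the *row state* $\xi(A,y)$ arises from the neutral state by four changes.

- Cells on rows in $\mathrm{Early}(A)$ get label $+1$.
- Cells on rows in $\mathrm{Late}(A)$ get label $-1$.
- The $j$th cell of $A$ gets $\min\{y_{j-1},y_j\}$ at its entry and $y_j$ at its exit.
- Terminals of rows in $\mathrm{Low}(A)$ get label $-T$.

A *run* is a maximal interval $[i,j]$ on which $y$ equals $1$. For each run, the row $A$ rises from $-1$ to $+1$ in its $i$th cell. It falls back on the row link that leaves its $j$th cell, which we call a *falling link*. *Column states* are defined by mirror image.

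LEMMA 2.2. *The row state $\xi(A,y)$ has the following properties.*

(i) *Each cell at which a run starts has cost $2$, and all other links have cost $0$. Hence $L\le D+1$.*

(ii) *The label of any vertex depends on at most two coordinates of $y$.*

(iii) *Every line containing a vertex whose label is not the neutral one lies within distance $2D-1$ of $A$.*

PROOF. If a column visits a row of $\mathrm{Early}(A)\cup\{A\}$, all its previous rows are in $\mathrm{Early}(A)$. If it visits a row of $\mathrm{Low}(A)$, all its subsequent rows are in $\mathrm{Late}(A)$. So every column link is nonincreasing with labels at most $1$, and has cost zero.

The first link of a row in $\mathrm{Low}(A)$ rises from $-T$ to $-1$. Every other row link is nonincreasing with labels at least $-1$. These links also have cost zero. The only nonconstant cells are those at which a run starts. This proves (i). Parts (ii) and (iii) follow from the definition. □

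Let the row $A$ meet the column $B$. Delete the edge $AB$ from the incidence graph, and take all lines within distance $2D-1$ of $B$. Let $Z(A,B)$ be the set of vertices of $H$ on these lines. We call it the *branch of $B$ at $A$*. Define $Z(B,A)$ symmetrically. The girth condition gives two facts.

- The $D$ branches at a given line are pairwise disjoint.
- $Z(A,B)\cap Z(B,A)$ consists of the vertices of the cell $AB$.

LEMMA 2.3. *Let $\xi'$ be a state of the row $A$ and $\xi''$ a state of the column $B$. Suppose each has a single run, whose rise is in the cell $AB$. Then there is a labeling $\xi$ with $L(\xi)=2$ that agrees with $\xi'$ outside $Z(A,B)$ and with $\xi''$ outside $Z(B,A)$.*

PROOF. The two states agree on the cell $AB$. Let $\xi$ equal $\xi'$ on $Z(B,A)$, equal $\xi''$ on $Z(A,B)$, and be neutral elsewhere.

By Lemma 2.2(iii), a line belonging to neither branch is neutral throughout in both $\xi'$ and $\xi''$, and so also in $\xi$. This gives the two agreements. It also shows that on every line $\xi$ coincides with $\xi'$, with $\xi''$, or with the neutral state. Thus the cell $AB$ is the only link of positive cost. □

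We call this labeling a *mixed state*. From now on, *state* means a row, column or mixed state.

Let $\mathcal A_v$ be $\{-T,T\}$ at a terminal and the prescribed singleton at an anchor. At every other vertex let
$$\mathcal A_v=\{(iz+(r-i)z')/r:\ 0\le i\le r,\ z,z'\in\{-T,-1,0,1,T\}\}.$$
These sets have bounded size. All states belong to $\mathcal A=\prod_v\mathcal A_v$.

### 2.3. *Shifts.*

A row state can be brought to cost zero by moving the rows of $\mathrm{Low}(A)$ far downward.

Let $W_A$ consist of the vertices on these rows, other than terminals and anchors, together with the interior vertices of the column links that touch these rows. Let $E_A$ be the set of edges with an endpoint in $W_A$. It is a union of whole links whose interior vertices lie in $W_A$.

A *shift of $A$* is a vector $\delta\in\mathbb Z^V$, with $\|\delta\|_\infty<N$ and $\delta=0$ outside $W_A$, that satisfies two conditions.

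(S1) On each row in $\mathrm{Low}(A)$, and on each of its links except the first, $\delta$ is nondecreasing and increases by at least $2$ on some edge. Cells count as links here.

(S2) On each column link that is not the last link of its column, $\delta$ is nonincreasing.

LEMMA 2.4. *Let $\xi=\xi(A,y)$ and let $\delta$ be a shift of $A$. There is $\xi^*\in\mathcal A$, differing from $\xi$ only in the interiors of falling links, with $L(\xi^*+\delta)=0$.*

PROOF. On each falling link, choose an edge on which $\delta$ increases by at least $2$. Let $\xi^*$ equal $+1$ before that edge and $-1$ after it.

On the first link of a row in $\mathrm{Low}(A)$, each edge rises in $\xi^*$ by $(T-1)/r\ge2N$. With (S1), this shows that $\xi^*+\delta$ is nondecreasing along the whole row. The row ends at $-1$, so all its links have cost zero. The other rows are unchanged.

On the last link of a column, each edge falls in $\xi^*$ by at least $2N$. With (S2), every column link is nonincreasing in $\xi^*+\delta$. It starts at a label at most $1$, so it has cost zero. □

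Shifts remain available when a few edges are frozen. Put $\Gamma=rD(2D+2)$.

LEMMA 2.5. *Let $S\subseteq E_A$ and $|S|<r$. There is a nonzero $g\in\mathbb Z^V$ with $\|g\|_\infty\le\Gamma$ such that:*

- *$g=0$ outside $W_A$, and $g$ is constant along every edge of $S$;*
- *$g$ strictly increases along every edge outside $S$ on the links in* (S1)*;*
- *$g$ strictly decreases along every edge of $E_A\setminus S$ on the links in* (S2).

PROOF. Consider the $j$th cell of a row of rank $i$ in $\mathrm{Low}(A)$. Give its entry the value $r(2j-(2D+2)i)$, and its exit a value larger by $r$. All these values are at most $-r$.

Between the endpoints of a link in (S1), $g$ then increases by at least $r$. Between the endpoints of a link of $E_A$ in (S2), it decreases by at least $r$. Here we use that a column which has reached $\mathrm{Low}(A)$ stays in it.

Every link has between $1$ and $r$ edges outside $S$. We can therefore interpolate monotonically by integers, constantly on $S$ and strictly where required. □

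## 3. The Mixed-Integer Set.

### 3.1. *An Adjustable Delay.*

The following gadget lets the objective choose the right-hand side of a soft difference constraint. Let $\kappa=\log_2(8N)$. For two variables $x'$ and $x''$, put $p_0=x'$ and introduce variables $p_1,\dots,p_\kappa,\bar p$ with

$$0\le p_{i-1}-p_i\le2^{i-1}\quad(i\in[\kappa]),\qquad \bar p\le p_\kappa,\qquad \bar p\le x''-4N.\tag{3.1}$$

For an integer $c$ with $|c|\le3N$, write $c+4N=\sum_i\gamma_i2^{i-1}$ in binary and set
$$\lambda_c=\sum_{i=1}^{\kappa}\bigl|p_{i-1}-p_i-\gamma_i2^{i-1}\bigr|+p_\kappa-\bar p.$$
Under (3.1), each expression inside an absolute value has a fixed sign. We therefore regard $\lambda_c$ as an affine function.

LEMMA 3.1. *Under* (3.1) *we have $\lambda_c\ge(x'-x''-c)^+$. Given $x'$, $x''$ and $c$, the new variables can be chosen so that equality holds.*

PROOF. The sum in $\lambda_c$ is at least $|x'-p_\kappa-c-4N|$, and $p_\kappa-\bar p\ge(p_\kappa-x''+4N)^+$. Adding these gives the inequality. For equality, take $p_{i-1}-p_i=\gamma_i2^{i-1}$ and $\bar p=\min\{p_\kappa,x''-4N\}$. □

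With this choice we say that the gadget is *tuned to $c$*.

### 3.2. *The Set $X$.*

For each $v\in V$ introduce $q$ *copies* $x_{v,1},\dots,x_{v,q}$.

- Copies of terminals have bounds $-T$ and $T$, and form the set $I$.
- Copies of anchors are fixed at their prescribed labels.
- For every edge $e=(u,v)$ and all $i,i',j\in[q]$, there is a gadget $(e,i,i',j)$ with $x'=x_{u,i}$ and $x''=x_{v,i'}$.
- All variables other than copies of terminals and anchors have bounds $-4T$ and $4T$.

This defines a set $X$ of the form (1.1) with $U=8T$. For large $q$,
$$q^3\le n,\qquad n+m\le q^4,\qquad q^{4d+1}\le U\le q^{4d+2}.\tag{3.2}$$
If all copies have absolute value at most $T+N$, tuned gadgets respect the bounds. In particular, property (a) of Theorem 1.1 holds.

### 3.3. *Valid Inequalities and Feasible Points.*

Let $\Omega$ be the set of pairs $\omega=(t,k)$, where $k\in[q]^E$, and $t\in\{0,\dots,N-1\}^V$ vanishes at terminals and anchors. For $e=(u,v)$ put $c_e(t)=t_u-t_v$.

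Given $\alpha\in[q]^V$ and $\omega\in\Omega$, define an affine function $L_{\alpha,\omega}(x)$ as follows. In (2.1), substitute $\xi_v=x_{v,\alpha_v}-t_v$. Then replace the term $(\xi_u-\xi_v)^+$ of each edge $e=(u,v)$ by the function $\lambda_{c_e(t)}$ of the gadget $(e,\alpha_u,\alpha_v,k_e)$.

By Lemmas 2.1 and 3.1,
$$L_{\alpha,\omega}(x)\ge0\qquad\text{for all }x\in X.\tag{3.3}$$
Each variable has coefficient at most $3$ in absolute value. The linear part of $2TL_{\alpha,\omega}$ is an integer vector of norm at most $6T\le U$.

A *table* is a map $\Lambda:E\times[q]\to\{-3N,\dots,3N\}$. An *array* $\beta$ assigns a value $\beta(v,i)\in\mathcal A_v$ to each $v\in V$ and $i\in[q]$. Write $\beta_\alpha=(\beta(v,\alpha_v))_{v\in V}$.

Define $x(t,\Lambda,\beta)\in X$ by setting $x_{v,i}=t_v+\beta(v,i)$ and tuning each gadget $(e,i,i',j)$ to $\Lambda(e,j)$.

The table $\Lambda$ *admits* $\omega'=(t',k')$ if $\Lambda(e,k'_e)=c_e(t')$ for every edge $e$. In that case Lemma 3.1 gives
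$$L_{\alpha,\omega'}\bigl(x(t,\Lambda,\beta)\bigr)=L(\beta_\alpha+t-t').\tag{3.4}$$

## 4. A Theorem on Hidden Shifts.

Given $\omega=(t,k)$, draw a *random table for $\omega$* as follows. Set $\Lambda(e,k_e)=c_e(t)$. Independently for every other entry, choose a scale $s'$ uniformly from $\{2,4,\dots,2N\}$, and let $\Lambda(e,j)$ be $c_e(t)$ plus a uniform integer in $[-s',s']$.

This table always admits $\omega$. The next theorem shows that it also admits shifted pairs, even when we insist that they lie in a prescribed set.

THEOREM 4.1. *Let $A$ be a line and $G\subseteq\Omega$. Choose $\omega=(t,k)$ uniformly from $\Omega$, and a random table $\Lambda$ for $\omega$. For $q$ sufficiently large in terms of $d$, the following event has probability at most $2q^{-2d}$: the pair $\omega$ belongs to $G$, but $\Lambda$ admits no $(t',k')\in G$ for which $t-t'$ is a shift of $A$.*

PROOF. We treat a row $A$. For a column, use the mirror image of Lemma 2.5.

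Let $G'$ consist of those $\omega\in G$ for which the event has conditional probability greater than $q^{-2d}$. It suffices to prove $|G'|\le q^{-2d}|\Omega|$. Suppose this fails.

*Step 1. Choosing a box.* Let $S\subseteq E_A$, let $s\le N$ be a power of two, and let $(t^0,k^0)\in\mathbb Z^V\times[q]^E$. A *box of type $(S,s)$* consists of all pairs $(t^0+\delta,k)$ such that:

- $\delta\in\{0,\dots,s-1\}^V$ vanishes outside $W_A$ and is constant along each edge of $S$;
- $k$ agrees with $k^0$ outside $E_A\setminus S$.

Call a component of $(V,S)$ *free* if it is contained in $W_A$. Let $f(S)$ be the number of free components. The box has $s^{f(S)}q^{|E_A\setminus S|}$ elements. Its *density* is the fraction of them that lie in $G'$.

Choose a box $Q$, of type $(S,s)$ and density $\rho$, that maximizes
$$\rho\,(s/N)^{1/2}\,q^{-|S|/2}.$$
Boxes of type $(\emptyset,N)$ partition $\Omega$, so the maximum exceeds $q^{-2d}$. Therefore
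$$|S|<4d\le r/2,\qquad s>Nq^{-4d}=q.$$

*Step 2. Finding two dense parts that differ by a shift.* Write $f=f(S)$, and fix a power of two $K>(8|V|\Gamma)^2$ that depends only on $d$. Cut the range of each free component into $K$ equal intervals. This splits $Q$ into $K^f$ boxes of type $(S,s/K)$, indexed by the grid $[K]^f$.

By maximality, each has density at most $\sqrt K\rho$. Hence a fraction at least $1/(2\sqrt K)$ of them have density at least $\rho/2$. Call these boxes *heavy*.

Regard the vector $g$ of Lemma 2.5 as an element of $\mathbb Z^f$. The grid splits into at most $f\Gamma K^{f-1}$ maximal arithmetic progressions with difference $g$. Since $4f\Gamma/K<1/(2\sqrt K)$, some progression contains five heavy boxes. So there are heavy boxes $Q^+$ and $Q^-$ whose indices differ by $zg$, for an integer $z\ge4$.

Fix $\omega=(t,k)\in G'\cap Q^+$. For every $(t',k')\in G'\cap Q^-$ we have
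$$t-t'=(s/K)(zg+\theta),\qquad\|\theta\|_\infty<1,$$
where $\theta$ vanishes outside $W_A$ and is constant along the edges of $S$. On any edge where $g$ changes, $t-t'$ changes in the same direction by at least $2$. Also $\|t-t'\|_\infty<N$, because both pairs lie in $\Omega$. Thus $t-t'$ is a shift of $A$.

We now show that a random table for $\omega$ admits a member of $G'\cap Q^-$ with probability greater than $1-q^{-2d}$. This will contradict $\omega\in G'$.

*Step 3. Bounding overlaps.* Put $E^*=E_A\setminus S$. All members of $Q$ have the same $k'_e$ and the same $c_e(t')$ for $e\notin E^*$. Only edges of $E^*$ therefore matter for admission.

Let $J\subseteq E^*$, and prescribe $(k'_e,c_e(t'))$ for all $e\in J$. The members of $Q$ with these values lie in one box of type $(S\cup J,s)$. Indeed, in each free component of $S\cup J$ one vertex ranges over an interval of $s$ integers, and its value determines the others. By maximality, that box has density at most $\rho q^{|J|/2}$.

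Add the edges of $J$ to $S$ one at a time. An edge that is not the last missing edge of its link merges a free component inside that link with another component, and so reduces $f$ by one. Each link that is completed contains at least $r/2$ edges of $J$. Consequently
$$f(S)-f(S\cup J)\ge(1-2/r)|J|.$$
Since $s^{2/r}\le N^{2/r}=q^{1/4}$, the number of members of $G'\cap Q$ with the prescribed values is at most
$$\rho|Q|\,q^{-|J|/2}\,s^{-(1-2/r)|J|}\le\rho|Q|\left(\frac{q^{-1/4}}{s}\right)^{|J|}.\tag{4.1}$$

Let $\mathcal F$ consist of the members of $G'\cap Q^-$ with $k'_e\ne k_e$ for every $e\in E^*$. Each $c_e(t')$ takes fewer than $2s$ values on $Q$. By (4.1), the condition on $k'$ excludes at most $2|E|q^{-1/4}\rho|Q|$ members. For large $q$, then,
$$|\mathcal F|\ge\rho|Q|/(4K^f).\tag{4.2}$$

*Step 4. Hitting the family.* A member of $\mathcal F$ requires one value in each of $|E^*|$ distinct random entries of the table. Each required value is within $2s$ of $c_e(t)$, and so has probability at least
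$$p=\frac1{5s\log_2(2N)}.$$

Replace each random entry by a random set that contains each value within $2s$ of $c_e(t)$ independently with probability $p$. Count a requirement as met if the value belongs to the set.

This replacement cannot increase the probability that some member is admitted. To see this, replace one entry at a time. Given the other entries, either success is already certain, or it requires this entry to supply a value from some set $Y$. The original entry does so with probability at least $p|Y|$, and the random set with probability at most $p|Y|$.

Apply Janson's inequality to the random sets, grouping pairs of members by the set $J$ of edges on which their requirements coincide. By (4.1) and (4.2),
$$\frac{\bar\Delta}{\mu^2}\le4K^f\sum_{\emptyset\ne J\subseteq E^*}\left(\frac{q^{-1/4}}{sp}\right)^{|J|}=O(q^{-1/4}\log q).$$
The probability that no member is admitted is thus at most $\exp(-\gamma q^{1/4}/\log q)$ for some $\gamma>0$ depending only on $d$. This is less than $q^{-2d}$ for large $q$. □

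## 5. The Lower Bound.

A *test* is a pair $(F,\sigma)$, with $F\subseteq V$, $|F|\le d$ and $\sigma\in\prod_{v\in F}\mathcal A_v$. It *accepts* a labeling $\xi$ if $\xi_F=\sigma$, and it *touches* a set of vertices if $F$ meets that set.

A *local description* is a finite collection of tests with positive weights that satisfies two conditions.

(T1) For every state $\xi$, the total weight of the tests accepting $\xi$ is within $1/10$ of $L(\xi)$.

(T2) Every test that accepts a row state or a column state touches the interior of a falling link of that state.

We first show that no local description exists, and then that a small relaxation would yield one.

### 5.1. *There Is No Local Description.*

LEMMA 5.1. *Conditions* (T1) *and* (T2) *cannot both hold.*

PROOF. Suppose they do, and fix a row $A$.

By Lemma 2.2(ii), a test that accepts some state of $A$ accepts $\xi(A,y)$ for at least a fraction $4^{-d}$ of all $y$. Average (T1) over $y$ and use Lemma 2.2(i). The tests that accept some state of $A$ then have total weight at most $4^d(D+2)\le2\cdot4^dD$.

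For $i\le j$, let $\xi^{ij}$ be the state of $A$ with the single run $[i,j]$. Call $(i,j)$ *exposed* if the tests that accept $\xi^{ij}$ and touch the branch of the $i$th column at $A$ have total weight greater than $1/2$.

A test counted for $(i,j)$ touches the $i$th branch. By (T2), it also touches the interior of the row link leaving the $j$th cell. The branches are pairwise disjoint, and so are these interiors. Each test is therefore counted for at most $d^2$ pairs, and at most $4d^24^dD$ pairs are exposed.

Call the $i$th cell of $A$ *bad for $A$* if $(i,j)$ is exposed for all $j\ge i$. If $z$ cells are bad, at least $z^2/2$ pairs are exposed. Thus
$$z^2\le8d^24^dD<D^2/4.$$
So fewer than half of all cells are bad for their row. By mirror image, fewer than half are bad for their column. Some cell $AB$ is bad for neither.

There is then a state $\xi'$ of $A$ with a single run, rising in $AB$, whose pair is not exposed. By (T1), the tests that accept $\xi'$ and do not touch $Z(A,B)$ have weight at least $1.4$. Likewise there is a state $\xi''$ of $B$ with a single run, rising in $AB$, for which the accepting tests that do not touch $Z(B,A)$ have weight at least $1.4$.

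These two families are disjoint. By (T2), each test of the first family touches the row $A$, which lies in $Z(B,A)$.

Both families accept the mixed state $\xi$ of Lemma 2.3. Its accepting weight is therefore at least $2.8$, although $L(\xi)=2$. This contradicts (T1). □

### 5.2. *A Small Relaxation Yields a Local Description.*

Let $F\subseteq V$ and $\phi\in[q]^F$. A distribution $\nu$ on $[q]^V$ is *spread around $(F,\phi)$* if $\alpha_F=\phi$ with probability one, and
$$\Pr_{\alpha\sim\nu}[\alpha_v=i]\le q^{-1/2}\qquad\text{for all }v\notin F,\ i\in[q].$$
For such a distribution and $\xi\in\mathcal A$, put
$$\Psi_{\nu,\xi}(\beta)=\Pr_{\alpha\sim\nu}\bigl[\beta(v,\alpha_v)=\xi_v\text{ for all }v\notin F\bigr]\cdot\prod_{v\notin F}|\mathcal A_v|.$$

Let $\beta$ be a uniform random array. Then $\Psi_{\nu,\xi}$ is bounded by a constant, has mean one, and is independent of $\beta_\phi=(\beta(v,\phi_v))_{v\in F}$. For $v\notin F$, changing $\beta(v,i)$ changes it by $O(\Pr[\alpha_v=i])$. The squares of these changes sum to $O(q^{-1/2})$. McDiarmid's inequality gives
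$$\Pr\bigl[\,|\Psi_{\nu,\xi}-1|>q^{-1/8}\,\bigr]\le2\exp(-\gamma q^{1/4})\tag{5.1}$$
for some $\gamma>0$ depending only on $d$.

LEMMA 5.2. *Let $\eta=1/(2T)$. Suppose $X$ has a linear relaxation of size $R\le q^{d/2-1}$ on which $L_{\alpha,\omega}+\eta\ge0$ for all $\alpha$ and $\omega$. If $q$ is sufficiently large, a local description exists.*

PROOF. *Step 1. Factorization.* Choose a preimage in the relaxation for each of the finitely many points $x(t,\Lambda,\beta)$. By Farkas's lemma, at these points
$$L_{\alpha,\omega}(x)+\eta=\sum_{i=0}^Ra_i(\alpha,\omega)\,b_i(x),\qquad a_i,b_i\ge0.\tag{5.2}$$
Here $b_0=1$, and the other $b_i$ are the slacks of the inequalities of the relaxation.

Drop any $b_i$ that vanishes at all these points, and rescale each of the others to have maximum one. The left side of (5.2) is $q^{O(1)}$, and hence so is every $a_i$.

A *level* is a power of two between $q^{-d}$ and the largest value of any $a_i$. There are $O(\log q)$ levels.

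*Step 2. Fixing the delays.* Take an index $i$, a level $h$, and a pair $(F,\phi)$ with $|F|\le d$. Let $G(i,h,F,\phi)$ be the set of $\omega\in\Omega$ for which
$$\{\alpha:a_i(\alpha,\omega)\ge h\}$$
supports a distribution spread around $(F,\phi)$.

There are $O(q^{3d/2})$ such sets and $O(1)$ lines. By Theorem 4.1 and a union bound, we can fix $\omega=(t,k)$ and a table $\Lambda$ admitting it, with the following property.

(H) Whenever $\omega\in G(i,h,F,\phi)$ and $A$ is a line, $\Lambda$ admits some $(t',k')\in G(i,h,F,\phi)$ for which $t-t'$ is a shift of $A$.

Write $a_i(\alpha)=a_i(\alpha,\omega)$ and $b_i(\beta)=b_i(x(t,\Lambda,\beta))$. By (3.4),
$$L(\beta_\alpha)+\eta=\sum_ia_i(\alpha)b_i(\beta).\tag{5.3}$$

*Step 3. Bounded factors.* For each $i$ and $h$, let $\tilde a_{ih}(\alpha)=a_i(\alpha)/(2h)$ if $h\le a_i(\alpha)<2h$, and let it be zero otherwise. Let
$$\tilde b_{ih}(\beta)=\min\{2h\,b_i(\beta),\,3D\}.$$
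If $\beta_\alpha$ is a state, each product in (5.3) is at most $D+2$. The truncation at $3D$ then has no effect where $\tilde a_{ih}(\alpha)>0$. The products with $a_i(\alpha)<q^{-d}$ sum to $o(1)$. So for every state $\xi$,
$$L(\xi)=\sum_{i,h}q^{-|V|}\sum_\alpha\tilde a_{ih}(\alpha)\,\mathbb E\bigl[\tilde b_{ih}\mid\beta_\alpha=\xi\bigr]+o(1).\tag{5.4}$$
The number of pairs $(i,h)$ is $o(q^{d/2})$.

*Step 4. Partition into spread parts.* Fix $(i,h)$, and give each $\alpha$ the mass $q^{-|V|}\tilde a_{ih}(\alpha)\le q^{-|V|}$. While the remaining mass is at least $q^{-d/2}$, do the following.

Choose an inclusion-maximal $F$ for which some event $\alpha_F=\phi$ carries at least a fraction $q^{-|F|/2}$ of the remaining mass. The empty set qualifies, so such an $F$ exists. Remove the remaining vectors with $\alpha_F=\phi$ as one *part*.

Let $\pi$ be the mass of this part and $\nu$ its normalized distribution. By maximality, $\nu$ is spread around $(F,\phi)$. Moreover,
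$$q^{-|F|/2}q^{-d/2}\le\pi\le q^{-|F|},$$
so $|F|\le d$. In particular, $\omega\in G(i,h,F,\phi)$.

The mass left at the end contributes at most $3Dq^{-d/2}$ to (5.4) for each $(i,h)$, and hence $o(1)$ in all. A part contributes exactly
$$\pi\,\mathbb E\bigl[\tilde b_{ih}\Psi_{\nu,\xi}\mid\beta_\phi=\xi_F\bigr].$$
By (5.1), this equals
$$\bigl(1+O(q^{-1/8})\bigr)\,\pi\,\mathbb E\bigl[\tilde b_{ih}\mid\beta_\phi=\xi_F\bigr]+O\bigl(\pi e^{-\gamma q^{1/4}}\bigr).$$

For each part, and each $\sigma$ satisfying
$$\mathbb E\bigl[\tilde b_{ih}\mid\beta_\phi=\sigma\bigr]\ge q^{-d},\tag{5.5}$$
create the test $(F,\sigma)$ with weight $\pi\,\mathbb E[\tilde b_{ih}\mid\beta_\phi=\sigma]$.

The masses of all parts sum to $o(q^{d/2})$. Thus both the exponential errors and the terms omitted through (5.5) contribute $o(1)$ for each state. Since $L(\xi)\le D+1$, the total weight accepting a state $\xi$ is $L(\xi)+o(1)$. This proves (T1).

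*Step 5. Every test finds a fall.* Suppose a test $(F,\sigma)$, created from $(i,h,F,\phi)$, accepts a state $\xi$ of a line $A$ without touching the interior of any falling link.

By (H), $\Lambda$ admits some $\omega'=(t',k')\in G(i,h,F,\phi)$ such that $\delta=t-t'$ is a shift of $A$. Let $\nu'$ be a distribution spread around $(F,\phi)$ on whose support $a_i(\alpha,\omega')\ge h$.

Lemma 2.4, or its mirror image, supplies $\xi^*\in\mathcal A$ with $L(\xi^*+\delta)=0$. It differs from $\xi$ only in the interiors of falling links, so $\xi^*_F=\sigma$.

Condition the random array on $\beta_\phi=\sigma$. By (5.5) and $\tilde b_{ih}\le3D$, we have $\tilde b_{ih}(\beta)\ge q^{-d}/2$ with probability at least $q^{-d}/(6D)$. By (5.1), the probability that $\Psi_{\nu',\xi^*}(\beta)=0$ is smaller than this.

Hence there are an array $\beta$ with $\tilde b_{ih}(\beta)\ge q^{-d}/2$, and a vector $\alpha$ in the support of $\nu'$, such that $\beta_\alpha=\xi^*$. Equations (3.4) and (5.2) now give
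$$\eta=L(\xi^*+\delta)+\eta\ \ge\ a_i(\alpha,\omega')\,b_i(\beta)\ \ge\ h\,b_i(\beta)\ \ge\ q^{-d}/4.$$
This is impossible, because $\eta<q^{-4d}$. So (T2) holds. □

### 5.3. *Proof of Theorem 1.1.*

Take the set $X$ of Section 3.2, for any sufficiently large power of two $q$. The bounds on $U$ follow from (3.2), and (a) was noted there.

Consider a relaxation of size $R\le U^{1/9}$. Since $d\ge22$,
$$R\le q^{(4d+2)/9}\le q^{d/2-1}.$$
By Lemmas 5.1 and 5.2, some $L_{\alpha,\omega}$ takes a value less than $-1/(2T)$ on the relaxation. By (3.3), it is nonnegative on $X$. The linear part of $2TL_{\alpha,\omega}$ is the required vector $w$. □

## 6. Consequences.

COROLLARY 6.1. *For no fixed $k$ and $\varepsilon<1/9$ do all sets* (1.1) *have extended formulations of size $O((n+m)^kU^\varepsilon)$. Nor do they all have extended formulations of size polynomial in their encoding length.*

PROOF. Choose $d$ with $k/d+\varepsilon<1/9$ in Theorem 1.1. For the second statement, note that for fixed $d$ the sets in that theorem have encoding length $O((n+m)\log n)$. □

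The closed sets of a digraph are described by a linear system of the size of the digraph. The corollary therefore also applies to every digraph whose closed sets map affinely into $X$ and generate its convex hull. In this sense, the dependence on $U$ of the graph in [AHO] can be improved at most in its exponent.

COROLLARY 6.2. *There is no polynomial bound, in terms of encoding length, on the size of extended formulations of mixed-integer dual network sets. This remains true for mixed-integer vertex cover sets on bipartite graphs, that is, for sets*
$$\{y\ge0:\ y_i+y_j\ge b_{ij}\text{ for each edge }ij,\ \ y_i\in\mathbb Z\text{ for }i\in I\}.$$

PROOF. For the set $X$ of Section 3.2, put $y_j=(x_j-\ell_j)/(2T)$ and $y'_j=(u_j-x_j)/(2T)$. Consider the set defined by $y,y'\ge0$, by $y_j\in\mathbb Z$ for $j\in I$, and by
$$y_j+y'_j\ge\frac{u_j-\ell_j}{2T}\quad(j\in[n]),\qquad y'_i+y_j\ge\frac{u_i-\ell_j-c_{ij}}{2T}\quad((i,j)\in\mathcal E).$$
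It is a mixed-integer vertex cover set on a bipartite graph, and hence a mixed-integer dual network set.

Since $u_j-\ell_j=2T$ for $j\in I$, the face of its convex hull on which the first group of inequalities is tight is affinely isomorphic to $\operatorname{conv}X$. Passing to this face only adds equations to an extended formulation, so Theorem 1.1 applies. □

Finally, the lower bound does not reflect computational hardness. The following argument is standard; a similar one underlies the algorithm of Hoppe and Tardos [HT] for transshipments over time.

PROPOSITION 6.3. *A linear function can be minimized in polynomial time over any set* (1.1) *that has property* (a) *of Theorem 1.1.*

PROOF. For $J\subseteq I$, let $\psi(J)$ be the minimum of $w\cdot x$ over the points of $X$ with $x_j=u_j$ on $J$ and $x_j=\ell_j$ on $I\setminus J$. This value is finite, and it is found by one minimum cost flow computation.

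The set $X$ is closed under coordinatewise minimum and maximum, and
$$w\cdot(x\wedge x')+w\cdot(x\vee x')=w\cdot x+w\cdot x'.$$
Hence $\psi$ is submodular, and can be minimized in polynomial time [GLS]. □

The network $H$ grows very quickly with $d$, so our bound exceeds every polynomial in the input length only slowly. We have not determined the true rate of growth, or the best exponent in place of $1/9$.
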